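# Stability of Suboptimal Utility Maximization: A Short Proof and a Necessary Correction

Claude

*Autonomous unpublished manuscript*

**Abstract**—Lan, Lin, Chiang, and Lee stated that a network with Poisson arrivals and exponential file sizes keeps its maximum flow-level stability region if the information delay is bounded and the relative utility gap vanishes in large states. Their utilities are increasing, concave, and of one sign, with infinite slope at zero and bounded relative curvature. The statement is false for some of these utilities. We show that it holds for all rate regions and policies exactly when the elasticity $zU'(z)/|U(z)|$ of each utility stays away from zero as $z\to0$. This includes every α-fair utility with $\alpha\ne1$. Our proof covers all the valid cases and is short, because one elementary inequality replaces the original analysis of delay. Under the same assumptions, it also gives a guaranteed stability region when the relative gap does not vanish. If the gap is measured against marginal utility instead, the sign and elasticity conditions can be dropped.

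**Index Terms**—Flow-level stability, information delay, network utility maximization.

## I. INTRODUCTION

Network utility maximization describes a rate-control policy as the solution of a concave program that depends on the numbers of active flows. Under Poisson arrivals and exponential file sizes, exact solutions stabilize every load in the interior of the rate region for broad classes of utilities [2], [3]. A real controller, however, solves the program approximately and works from old measurements.

Lan, Lin, Chiang, and Lee [1] treated both imperfections together. Their main result, [1, Theorem 1], asserts that no stability is lost if the delay is bounded and the utility gap is asymptotically negligible compared with the optimal utility. We revisit this result for two reasons.

- **The proof is long.** It uses six lemmas, one of which is proved in a separate report. Most of the effort goes into the dependence between the observed state and the recent fluctuations of the queues. This is handled by conditioning on an earlier state and splitting over several events.
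- **The statement is too general.** Section III-A gives a single-link counterexample that satisfies all of its hypotheses. The theorem therefore cannot be proved as printed.

We prove the theorem for every family of utilities for which it is true. Given the assumptions of [1], these are exactly the families whose elasticities are bounded away from zero near the origin (Theorem 1 and Proposition 1). The rate regions, policies, delays, and notion of stability are those of [1].

The simplification comes from the following inequality for the marginal utility $w(n)$ of a class with $n$ flows. For every $\kappa>1$, there is a constant $C$ such that
$$w(m)\le\kappa\,w(n)+C|m-n|^s\qquad\text{for all }m,n\ge0,$$
where $s$ bounds the relative curvature of the utility. The error term does not involve the size of the queue. We can thus pass from the true state to the observed state and back on every sample path, and the dependence between the observation and its error never has to be examined.

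Several ingredients are borrowed. The Lyapunov function is that of [1]. Taking a tangent to the utility at a fixed rate vector goes back to Bonald and Massoulié [2] and is also used in [1]. Shneer and Stolyar [4] give direct Lyapunov proofs, likewise based on concavity, for exact utility maximization. Delayed queue lengths in packet scheduling are studied by Eryilmaz, Srikant, and Perkins [5]. Neely [6] treats a bounded delay as a bounded additive error when queue increments are bounded. The inequality above is a one-sided relative of the estimate $\big||a+b|^p-|a|^p\big|\le\epsilon|a|^p+C_\epsilon|b|^p$ familiar from the Brezis–Lieb lemma [7]. Elasticity conditions play a comparable role, at infinity, in the work of Kramkov and Schachermayer [8]. Our contributions are the pathwise treatment of delay in this model and the exact range of validity of the theorem. We know of no earlier proof of the delayed statement other than that of the authors of [1].

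Section II describes the utilities and the gap. Section III gives the traffic model and the results, and Section IV concludes. The proofs are collected in the Appendix, where parts A and B contain the entire proof of the main theorem. No result of [1] is used.

We write $u\prec v$ if $u_i<v_i$ for every $i$. The all-ones vector is $\mathbf 1$, and $\langle\cdot,\cdot\rangle$ is the inner product. Limits in the state $x$ are taken as $\max_i x_i\to\infty$. The letter $C$ denotes a finite constant that is independent of time and state and may change from line to line.

## II. UTILITIES AND THE UTILITY GAP

There are $N$ flow classes, and the state $x\in\mathbb Z_+^N$ counts the flows in each class. The rate region $\mathcal R\subset\mathbb R_+^N$ is compact, convex, and closed under decreasing coordinates. It contains a strictly positive vector, so that every class can be served. Let $\psi$ be the largest coordinate of any point of $\mathcal R$. The maximum stability region is
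$$\check{\mathcal R}=\{\rho\in\mathbb R_+^N:\ \rho\prec u\text{ for some }u\in\mathcal R\}.$$
Equivalently, $\rho\in\check{\mathcal R}$ if $(1+\epsilon)\rho\in\mathcal R$ for some $\epsilon>0$. This is the form used in [1, (37)].

Class $i$ has a utility $U_i$ that is twice differentiable on $(0,\infty)$, and $U_i(0)$ denotes its right limit, possibly $-\infty$. Set
$$F_x(u)=\sum_{i:x_i\ge1}x_iU_i(u_i/x_i),\qquad F_x^*=\max_{u\in\mathcal R}F_x(u).\tag{1}$$
A policy is a map $\phi:\mathbb Z_+^N\to\mathcal R$. Its utility gap is
$$\Delta(x)=F_x^*-F_x(\phi(x)).\tag{2}$$

The assumptions of [1] are the following.

a) Either every $U_i$ is nonnegative with $U_i(0)=0$, or every $U_i$ is nonpositive. We put $\sigma=1$ in the first case and $\sigma=-1$ in the second.

b) Each $U_i$ is concave, with $U_i'>0$.

c) $U_i'(z)\to\infty$ as $z\to0$.

d) For some $s>0$, $zU_i''(z)/U_i'(z)\ge-s$ for all $i$ and $z>0$.

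By differentiation, d) says that
$$z^sU_i'(z)\ \text{ is nondecreasing in }z.\tag{3}$$

The condition missing from [1] is

e) $\displaystyle\liminf_{z\to0}\ zU_i'(z)/|U_i(z)|>0$ for every $i$.

Under a) and b), this ratio is continuous and positive on $(0,\infty)$. Hence e) is equivalent to the existence of $\beta>0$ with
$$zU_i'(z)\ge\beta\,|U_i(z)|\qquad\text{for all }i\text{ and }0<z\le\psi.\tag{4}$$

*Remark 1:* Condition e) is automatic in two main cases. The α-fair utility $z^{1-\alpha}/(1-\alpha)$, with $\alpha>0$ and $\alpha\ne1$, satisfies (4) with $\beta=|1-\alpha|$. Nonnegative utilities satisfying a)–d) with $s<1$ satisfy (4) with $\beta=1-s$, since (3) gives
$$U_i(z)=\int_0^zU_i'(y)\,dy\le z^sU_i'(z)\int_0^zy^{-s}\,dy=\frac{zU_i'(z)}{1-s}.$$

## III. STABILITY UNDER INFORMATION DELAY

Class-$i$ flows arrive as a Poisson process of rate $\lambda_i\ge0$ and have independent exponential sizes of mean $1/\mu_i$. The load is $\rho_i=\lambda_i/\mu_i$. The initial state is fixed, and $x(t)=x(0)$ for $t<0$. The controller observes
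$$\hat x_i(t)=x_i(t-\tau_i(t)),\qquad 0\le\tau_i(t)\le\Omega,$$
where $\Omega$ is a constant. The delays may be random and may depend on the past, but they do not anticipate the future. Formally, $x$ and $\tau$ are progressively measurable for a filtration in which class $i$ has arrival intensity $\lambda_i$ and departure intensity $\mu_i\phi_i(\hat x(t))1_{\{x_i(t)\ge1\}}$. This model is assumed in all the statements below.

As in [1], the network is *stable* if, for some positive nondecreasing function $f$ with $f(n)\to\infty$,
$$\limsup_{T\to\infty}\frac1T\int_0^T\mathbb E\sum_{i=1}^Nf(x_i(t))\,dt<\infty.\tag{5}$$

### A. Maximum Stability Under a Vanishing Relative Gap

**Theorem 1:** Suppose that the utilities satisfy a)–e), the delay is bounded, and
$$\Delta(x)/|F_x^*|\to0.\tag{6}$$
Then the network is stable for every $\rho\in\check{\mathcal R}$.

In [1], this is asserted without e). The following example shows that it then fails.

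*Example 1:* Take one class, $\mathcal R=[0,1]$, no delay, and $U(z)=-\log(1+1/z)$. Then
$$U\le0,\qquad U'(z)=\frac1{z(1+z)},\qquad -\frac{zU''(z)}{U'(z)}=\frac{1+2z}{1+z}\le2,$$
so a)–d) hold with $s=2$. The constant policy $\phi\equiv1/4$ satisfies
$$\frac{\Delta(n)}{|F_n^*|}=\frac{\log(1+4n)-\log(1+n)}{\log(1+n)}\le\frac{\log4}{\log(1+n)}\to0.$$
At the load $\rho=1/2\in\check{\mathcal R}$, however, the network is an overloaded M/M/1 queue.

The same policy is a counterexample for $U=\log$, which [1] lists among its examples although it violates a). In fact, every failure of e) leads to instability.

**Proposition 1:** Suppose that the utilities satisfy a)–d) but not e). Take $\mathcal R=[0,1]^N$, $\rho=\frac12\mathbf 1$, and zero delay. Then some policy satisfies (6) and is unstable.

Thus, given a)–d), the assertion of [1, Theorem 1] holds for a family of utilities if and only if the family satisfies e).

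*Remark 2:* The error in [1] enters at its inequality (38), which needs a fixed relative increase in rate to produce a fixed relative gain in utility. For nonpositive utilities, the bound in [1, Lemma 1(iii)] points in the opposite direction. For nonnegative utilities, the proof of that bound requires $s<1$.

### B. A Guaranteed Region Under a Nonvanishing Gap

**Theorem 2:** Suppose that the utilities satisfy a)–e), with $\beta$ as in (4), that the delay is bounded, and that
$$\limsup\ \Delta(x)/|F_x^*|\le\eta\tag{7}$$
for some $\eta\in[0,1)$. Then the network is stable for every $\rho\in\gamma(\eta)\check{\mathcal R}$, where
$$\gamma(\eta)=(1-\sigma\eta)^{\sigma/\beta}.\tag{8}$$

Theorem 1 is the case $\eta=0$. For nonnegative utilities with $s<1$, Remark 1 recovers the factor $(1-\eta)^{1/(1-s)}$ of [1, Theorem 2]. For α-fair utilities with $\alpha>1$ and $\eta>0$, we obtain $(1+\eta)^{-1/(\alpha-1)}$. This is larger than the factor $(1-\eta)^{1/(\alpha-1)}$ in [1, Appendix G], and it cannot be increased further.

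**Proposition 2:** Let all classes have the same α-fair utility, with $\alpha\ne1$ and $\beta=|1-\alpha|$, and let $\eta\in[0,1)$. Some policy satisfies (7) and is unstable for every $\rho\notin\gamma(\eta)\mathcal R$.

### C. Utilities Without a Sign or Elasticity Condition

Adding a constant to $U_i$ changes $F_x^*$ but changes neither the gap nor the dynamics. A normalization that ignores such constants makes a) and e) unnecessary.

**Theorem 3:** Suppose that the utilities satisfy b)–d), the delay is bounded, and
$$\Delta(x)=o\Big(\sum_{i:x_i\ge1}U_i'(1/x_i)\Big).\tag{9}$$
Then the network is stable for every $\rho\in\check{\mathcal R}$.

By c), every bounded gap satisfies (9). For logarithmic utility, (9) reads $\Delta(x)=o(\sum_ix_i)$. Theorem 3 therefore covers the bounded-gap stopping rule and the logarithmic example of [1].

## IV. CONCLUDING REMARKS

Under b)–d) and bounded delay, a policy is stable as soon as its utility in all large states is at least that of one fixed vector strictly above the load (Lemma 2). Each gap condition above is a way of guaranteeing this comparison. The proof uses the delay only through the bound $\sup_t\mathbb E\max_i|x_i(t)-\hat x_i(t)|^s<\infty$, so it applies to any nonanticipating, $\mathbb Z_+^N$-valued estimate with that property. It also applies to time-varying policies, as in [1, Remark 1], when the gap condition holds uniformly in time.

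## APPENDIX: PROOFS

### A. Two Lemmas

**Lemma 1:** Let $w:\mathbb Z_+\to\mathbb R_+$ be nondecreasing, with $w(n)/n^s$ nonincreasing for $n\ge1$. For every $\kappa>1$, there is a constant $C$ such that
$$w(m)\le\kappa\,w(n)+C|m-n|^s\qquad\text{for all }m,n\in\mathbb Z_+.\tag{10}$$

*Proof:* Put $q=\kappa^{1/s}>1$. If $m\le n$, then $w(m)\le w(n)$. If $n<m\le qn$, then $w(m)\le(m/n)^sw(n)\le\kappa w(n)$. If $m>qn$, then $m<(m-n)/(1-1/q)$, so
$$w(m)\le w(1)m^s\le w(1)(1-1/q)^{-s}(m-n)^s.\qquad∎$$

**Lemma 2:** Suppose that b)–d) hold and the delay is bounded. If there is a vector $r\succ\rho$ such that
$$F_y(\phi(y))\ge F_y(r)\qquad\text{for all but finitely many states }y,\tag{11}$$
then the network is stable.

*Proof:* Put $w_i(0)=0$ and $w_i(n)=U_i'(r_i/n)$ for $n\ge1$, and write $w(y)=(w_i(y_i))_{i\le N}$. By b) and (3), each $w_i$ satisfies the hypotheses of Lemma 1. Fix $\kappa>1$ with $r\succ\kappa^2\rho$.

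*Use the utility comparison.* The gradient of the concave function $F_y$ at $r$ is $w(y)$, so
$$F_y(\phi(y))-F_y(r)\le\langle\phi(y)-r,\,w(y)\rangle.$$
Apply (11) and absorb the finitely many exceptions into a constant. This gives
$$\langle r,w(y)\rangle\le\langle\phi(y),w(y)\rangle+C\qquad\text{for all }y.\tag{12}$$

*Remove the delay.* Let $J(t)$ be the number of arrivals and departures in $(t-\Omega,t]$, so that $|x_i(t)-\hat x_i(t)|\le J(t)$. The total jump intensity never exceeds $\Lambda=\sum_i(\lambda_i+\mu_i\psi)$. By thinning, $J(t)$ is stochastically dominated by a Poisson variable of mean $\Lambda\Omega$. Hence $\sup_t\mathbb E(1+J(t))^s<\infty$.

Now apply (10), then (12), then (10) again, recalling that $\phi_i\le\psi$. On every sample path, with $t$ suppressed,
$$
\begin{aligned}
\langle r,w(x+\mathbf 1)\rangle
&\le\kappa\,\langle r,w(\hat x)\rangle+C(1+J)^s\\
&\le\kappa\,\langle\phi(\hat x),w(\hat x)\rangle+C(1+J)^s\\
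&\le\kappa^2\langle\phi(\hat x),w(x)\rangle+C(1+J)^s.
\end{aligned}\tag{13}
$$

*Balance arrivals and departures.* Let $V(x)=\sum_i\mu_i^{-1}\sum_{n=1}^{x_i}w_i(n)\ge0$. A class-$i$ arrival raises $V$ by $w_i(x_i+1)/\mu_i$, and a departure lowers it by $w_i(x_i)/\mu_i$. Replacing the jumps by their intensities gives
$$0\le\mathbb EV(x(T))=V(x(0))+\int_0^T\mathbb E\big[\langle\rho,w(x+\mathbf 1)\rangle-\langle\phi(\hat x),w(x)\rangle\big]\,dt.\tag{14}$$
Empty classes contribute no departure term because $w_i(0)=0$. All terms are integrable, because $w_i(n)\le w_i(1)n^s$ and, on $[0,T]$, $x_i(t)$ is at most $x_i(0)$ plus the Poisson number of arrivals by time $T$.

Take expectations in (13), integrate over $[0,T]$, and bound the departure term by (14). The result is
$$\int_0^T\mathbb E\,\langle r-\kappa^2\rho,\ w(x(t)+\mathbf 1)\rangle\,dt\le\kappa^2V(x(0))+CT.$$
Since $r-\kappa^2\rho\succ0$, this proves (5) with $f(n)=\min_iw_i(n+1)$. This function is positive and nondecreasing by b), and tends to infinity by c). ∎

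### B. Proof of Theorems 1 and 2

*Proof:* It suffices to prove Theorem 2. Choose $u\in\mathcal R$ with $\rho\prec\gamma(\eta)u$. Then choose $\eta'\in(\eta,1)$ so close to $\eta$ that $r=\gamma u\succ\rho$, where $\gamma=\gamma(\eta')<1$.

The derivative of $z^{-\sigma\beta}U_i(z)$ is $z^{-\sigma\beta-1}\big(zU_i'(z)-\beta|U_i(z)|\big)$, which is nonnegative on $(0,\psi]$ by (4). On that interval, therefore,
$$U_i(\gamma z)\le\gamma^{\sigma\beta}U_i(z)=(1-\sigma\eta')U_i(z).$$
Take $z=u_i/x_i$, multiply by $x_i$, and sum over the nonempty classes. For all but finitely many $x$, we obtain
$$F_x(r)\le(1-\sigma\eta')F_x(u)\le(1-\sigma\eta')F_x^*=F_x^*-\eta'|F_x^*|\le F_x(\phi(x)),$$
where the last step is (7). Lemma 2 now gives stability. ∎

### C. Proof of Theorem 3

*Proof:* Choose $\rho\prec r\prec u\in\mathcal R$. By b) and (3), $U_i'(u_iz)\ge\min(1,u_i^{-s})\,U_i'(z)$. Concavity then gives a constant $c>0$ such that
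$$F_x^*-F_x(r)\ge F_x(u)-F_x(r)\ge\sum_{i:x_i\ge1}(u_i-r_i)U_i'(u_i/x_i)\ge c\sum_{i:x_i\ge1}U_i'(1/x_i).$$
By (9), the right side is at least $\Delta(x)$ for all but finitely many $x$. This is (11), so Lemma 2 applies. ∎

### D. Proof of Proposition 1

*Proof:* Let e) fail for $U=U_j$. Choose $z_k\in(0,1]$ with $z_k\to0$ and $\epsilon_k=z_kU'(z_k)/|U(z_k)|\to0$. Put
$$n_k=\lceil1/z_k\rceil,\qquad B=\bigcup_k\{n_k+1,\dots,2n_k\}.$$
The policy gives class $j$ rate $1/4$ when $x_j\in B$. All other rates equal $1$.

*Verify the gap condition.* If $n_k<n\le2n_k$, then both $1/(4n)$ and $1/n$ lie in $[z_k/16,z_k]$. By concavity and (3), the variation of $U$ on this interval is at most
$$z_kU'(z_k/16)\le16^s\epsilon_k|U(z_k)|.$$
It follows that $U(1/n)-U(1/(4n))=o(|U(1/n)|)$ as $n\to\infty$ in $B$.

The all-ones allocation is optimal, so a) gives $|F_x^*|=\sum_{i:x_i\ge1}x_i|U_i(1/x_i)|$. Also,
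$$\Delta(x)=x_j\big[U(1/x_j)-U(1/(4x_j))\big]$$
if $x_j\in B$, and $\Delta(x)=0$ otherwise. For each $\delta>0$, we therefore have $\Delta(x)\le\delta|F_x^*|+C_\delta$ for all $x$.

Finally, $|F_x^*|\to\infty$. Indeed, $nU_i(1/n)\ge U_i'(1/n)\to\infty$ in the nonnegative case, and $n|U_i(1/n)|\ge n|U_i(1)|\to\infty$ in the nonpositive case. This proves (6).

*Prove instability.* The process $x_j(t)$ is an irreducible birth–death chain with bounded rates. Its reversible measure $\pi$ has $\pi(n)/\pi(n-1)=2$ for $n\in B$, and $\pi(n)/\pi(n-1)=1/2$ otherwise. Thus
$$\pi(2n_k)\ge2^{-n_k}2^{n_k}\pi(0)=\pi(0)\qquad\text{for every }k.$$
The measure has infinite mass, so the chain is not positive recurrent. Consequently $\mathbb P(x_j(t)\le M)\to0$ for every $M$, and (5) fails for every admissible $f$. ∎

### E. Proof of Proposition 2

*Proof:* Let $\gamma=\gamma(\eta)$, and let $\phi(x)$ be $\gamma$ times a maximizer in (1). By homogeneity,
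$$F_x(\phi(x))=\gamma^{1-\alpha}F_x^*=F_x^*-\eta|F_x^*|,$$
so (7) holds.

Let $v_i(t)$ be the average of $\phi_i(\hat x)1_{\{x_i\ge1\}}$ over $[0,t]$. Then $v(t)\in\gamma\mathcal R$. The strong law for compensated counting processes with bounded intensity gives, almost surely,
$$\frac{x_i(t)}{\mu_it}=\rho_i-v_i(t)+o(1).$$
If $\rho$ lies outside the compact set $\gamma\mathcal R$, then $\rho-v(t)$ stays bounded away from zero. Hence $\max_ix_i(t)\to\infty$ almost surely, and (5) fails by Fatou's lemma. ∎
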